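# Discretization Error Equals Modelling Error for Spectral Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constants, the worst error that sampling a Carleman operator at $\ell$ points causes in an arbitrary spectral regularization method. With the best points, it equals the worst error caused by a perturbation of the operator of norm $\kappa/\sqrt\ell$, where $\kappa^2$ bounds the kernel. With random points one scalar term must be added, and no estimator does better. The upper bounds always hold. The lower bounds match them on the part of the spectrum below $\kappa\ell^{-1/3}$ in the first case, and below $\kappa\ell^{-\varepsilon}$ in the second.

## 1. Introduction

Consider the equation $Af=g$, where $A:\mathcal H\to L^2(X,\nu)$ is the Carleman operator
$$(Af)(x)=\langle f,\gamma_x\rangle ,\qquad \|\gamma_x\|\le\kappa,$$
and $\nu$ is a probability measure. Nodes $\mathbf x=(x_1,\dots,x_\ell)$ give the discrete equation $A_{\mathbf x}f=\mathbf y$. Here $(A_{\mathbf x}f)_i=\langle f,\gamma_{x_i}\rangle$ and each node has weight $1/\ell$.

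A spectral regularization method returns $r_\lambda(A^*A)A^*g$ for the first equation and $r_\lambda(A_{\mathbf x}^*A_{\mathbf x})A_{\mathbf x}^*\mathbf y$ for the second. Put $\psi(s)=s^2r_\lambda(s^2)$ and $|A|=(A^*A)^{1/2}$. If $g=Af^\dagger$ and $\mathbf y=A_{\mathbf x}f^\dagger$, the largest distance between the two solutions over $\|f^\dagger\|\le1$ is the *discretization error*
$$\|\psi(|A_{\mathbf x}|)-\psi(|A|)\| .$$

Caponnetto et al. (2004) proposed to analyze discretization by viewing $A_{\mathbf x}$ as a noisy model, with noise level $\|A_{\mathbf x}^*A_{\mathbf x}-A^*A\|$. Their report leaves three points unsettled. For general methods it assumes an operator Lipschitz condition (Remark 2). It notes that the classical theory of modelling error is sharper, but requires an estimate of $\||A_{\mathbf x}|-|A|\|$, which it does not have. It also suggests that discretization may be milder than a general perturbation (Remark 7). Behind all three lies one question: *is discretization error the same thing as modelling error?*

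One might expect a negative answer. A discretization error is a sum of many small terms of rank one, and the nodes can be optimized. The worst perturbations for a given $\psi$, by contrast, have a rigid noncommutative structure.

We prove that the answer is positive, for every $\psi$, in the ranges stated in the abstract. The main step is the converse. From a worst perturbation for $\psi$ we build a kernel for which no choice of nodes avoids an error of the same size. It follows that an operator Lipschitz condition is necessary. It also follows that the best general bound on $\||A_{\mathbf x}|-|A|\|$ has the exact order $\kappa\ell^{-1/2}\log\log\ell$.

Section 2 states the results and expresses the modelling error through Schur multipliers. Section 3 builds the kernels, treats chosen and random nodes in turn, and works out four examples. Two auxiliary lemmas are proved in the Appendix.

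## 2. Main results

Hilbert spaces are real and separable. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $uv^*$ for the operator $\langle\cdot,v\rangle u$. The letters $c,C,\ell_0$ denote positive absolute constants, and $a\asymp b$ means $ca\le b\le Ca$.

Fix $\ell\ge2$ and $0<R\le\kappa$, and put
$$\eta=\kappa/\sqrt\ell .$$
All maps $\gamma$ are measurable and bounded by $\kappa$, so that $\|A\|_2\le\kappa$. We call $\nu$, or the corresponding $A$, *admissible* if $\|A\|\le R$. For $R=\kappa$ this is no restriction.

Let $\psi$ be any continuous real function on $[0,R]$. We extend it to an even function on $\mathbb R$ that is constant on $[R,\infty)$. Its modulus of continuity $\omega$ satisfies $\omega(at)\le(1+a)\omega(t)$. The *modelling error* at level $\eta$ is
$$\Omega=\sup\big\{\|\psi(|B|)-\psi(|A|)\| :\ \|A\|\le R,\ \|A\|_2\le\kappa,\ \|B-A\|\le\eta\big\},\tag{1}$$
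where $A,B$ are arbitrary operators between two Hilbert spaces. Clearly $\omega(\eta)\le\Omega\le\omega(R)$. We compare $\Omega$ with
$$\mathcal D=\sup_{X,\gamma,\nu}\ \inf_{\mathbf x\in X^\ell}\|\psi(|A_{\mathbf x}|)-\psi(|A|)\|,\qquad
\mathcal M=\sup_{X,\gamma}\ \inf_F\ \sup_\nu\ \mathbb E\|F(\mathbf x)-\psi(|A|)\| .$$
In both, $\nu$ is admissible. In $\mathcal M$ the nodes are independent with law $\nu$, and $F$ is any estimator.

**Theorem 1** (chosen nodes)

1. *Every admissible $A$ has nodes $\mathbf x\in X^\ell$, independent of $\psi$, such that $\|\psi(|A_{\mathbf x}|)-\psi(|A|)\|\le C\Omega$.*
2. *Let $\ell\ge\ell_0$ and $R\le\kappa\ell^{-1/3}$. There are a finite set $X$ and a map $\gamma$ with the following property. For every permutation invariant $F:X^\ell\to\mathcal L(\mathcal H)$, some admissible $\nu$ satisfies*
$$\min_{\mathbf x\in X^\ell}\|F(\mathbf x)-\psi(|A|)\|\ge c\,\Omega .$$

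*In particular, $\mathcal D\asymp\Omega$ under the assumptions of item 2.*

**Theorem 2** (random nodes)

1. *For every admissible $A$,*
$$\mathbb E\|\psi(|A_{\mathbf x}|)-\psi(|A|)\|\le C\Big(\Omega+\omega\big(\eta\sqrt{\log\ell}\,\big)\Big).$$
2. *If $R\le\kappa/4$, then*
$$\mathcal M\ge c\Big(\Omega+\omega\big(\eta\sqrt{\log(\kappa/R)}\,\big)\Big).$$

*If also $R\le\kappa\ell^{-\varepsilon}$, the two bounds agree up to a factor depending only on $\varepsilon>0$.*

Thus the logarithm due to randomness enters only the scalar modulus of continuity. The next result shows that either term can dominate.

**Corollary 3** *Let $R=\kappa$, $\ell\ge\ell_0$ and $\eta^2\log\ell\le\lambda\le\kappa^2\ell^{-2/3}/4$. Then $\mathcal D$ and $\mathcal M$ have the following exact orders.*

| $\psi(s)$ | $\mathcal D$ | $\mathcal M$ |
|---|---|---|
| $s^2/(s^2+\lambda)$ (Tikhonov) | $\eta/\sqrt\lambda$ | $(\eta/\sqrt\lambda)\sqrt{\log\ell}$ |
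| $\min(1,s^2/\lambda)$ (clipped inverse) | $(\eta/\sqrt\lambda)\log\log(\sqrt\lambda/\eta)$ | $(\eta/\sqrt\lambda)\sqrt{\log\ell}$ |
| $s$ (modulus) | $\eta\log\log\ell$ | $\eta\sqrt{\log\ell}$ |
| worst $1$-Lipschitz function | $\eta\log\ell$ | $\eta\log\ell$ |

*In the third row, $\mathcal D$ keeps its order if arbitrary nonnegative weights, depending on $\nu$, are allowed.*

**Remark 4** *Let $\psi$ be continuous on $[0,\infty)$. Suppose that the best nodes achieve an error at most $L\kappa/\sqrt\ell$, for all Carleman operators and all $\kappa,\ell$. Fix $\eta$ and $R$ and let $\ell\to\infty$ in Theorem 1. We obtain $\|\psi(|B|)-\psi(|A|)\|\le CL\|B-A\|$ for all matrices $A,B$. So an operator Lipschitz condition is necessary, and by item 1 it is sufficient. The relevant variable is $A$ rather than $A^*A$.*

The usual route to such estimates bounds $\|A_{\mathbf x}^*A_{\mathbf x}-A^*A\|$ and then uses a Lipschitz or operator monotonicity property, see Bauer et al. (2007) and Blanchard and Mücke (2018). For the modulus this gives the order $\ell^{-1/4}$. The minimax results in that literature concern a different quantity, the distance to $f^\dagger$ under source conditions. Koltchinskii (2021) treats smooth functions of a Gaussian covariance. For chosen nodes, Batson et al. (2012) and Chkifa et al. (2026) compare the quadratic forms of $A_{\mathbf x}$ and $A$. We know of no earlier lower bound for sampling in terms of an operator modulus of continuity.

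Several tools come from elsewhere. Operator moduli of continuity, and their reduction to Schur multipliers on a grid, were developed by Aleksandrov and Peller (2010, 2011). Lemma 6 and Proposition 7 adapt their methods. The construction in Section 3 is suggested by the link between Schur multipliers and orthogonal series, see Bennett (1977). The first item of Theorem 1 rests on a signing theorem of Akbas and Sra (2026). Counting arguments for sparsifiers appear in Carlson et al. (2019).

**Remark 5** *We do not claim that the exponent $1/3$ in Theorem 1 is optimal. The lower bound allows any weights and any post-processing determined by the unordered list of nodes. For general $\psi$ and weights depending on $\nu$, we prove only Proposition 10 below.*

We now analyze $\Omega$. Let $M\circ Z$ be the entrywise product of matrices, and let $\|M\|_{\rm m}=\sup_{\|Z\|\le1}\|M\circ Z\|$. By the factorization theorem (Pisier, 2001, Chapter 5),
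$$\|M\|_{\rm m}=\min\Big\{\sup_j\|p_j\|:\ M_{jk}=\langle p_j,q_k\rangle,\ \|q_k\|\le1\Big\}.\tag{2}$$
Hence this norm is unchanged when rows or columns are repeated. It is at least the modulus of each entry, and at most the largest Euclidean norm of a row. For a finite set $\Sigma\subset(0,\infty)$ define
$$M^\Sigma_{st}=s\,\frac{\psi(s)-\psi(t)}{s^2-t^2}\quad(s\ne t),\qquad M^\Sigma_{ss}=0,\qquad N(\Sigma)=\|M^\Sigma\|_{\rm m}.$$

Fix an even Schwartz function $\zeta$ with integral one and with Fourier transform supported in $[-1,1]$. Let $\psi_\mu(s)=\int\psi(s-\mu u)\zeta(u)\,du$. Then
$$\|\psi-\psi_\mu\|_\infty\le C\omega(\mu),\qquad\|\psi_\mu'\|_\infty\le C\omega(\mu)/\mu,\tag{3}$$
and $\psi_\mu(s)=\varphi(s^2)$ with $\varphi$ entire. Let $S\ge0$ have an orthonormal eigenbasis with eigenvalues $s_j$. We take entrywise products in that basis and set
$$\Phi^\mu_{jk}=\frac{\varphi(s_j^2)-\varphi(s_k^2)}{s_j^2-s_k^2},\qquad M^\mu_{jk}=s_j\Phi^\mu_{jk},$$
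where the quotient means $\varphi'(s_j^2)$ if $s_j=s_k$.

Finally, for operators $A,B$ defined on $\mathcal H$, with possibly different target spaces, let
$$d(A,B)=\sup_{\|f\|=1}\big|\,\|Af\|-\|Bf\|\,\big| .$$

**Lemma 6** *Let $S=|A|$ have an orthonormal eigenbasis, let $\mu>0$ and let $d=d(A,B)$. Then*
$$\|\Phi^\mu\|_{\rm m}\le C\omega(\mu)/\mu^2,\qquad |M^\mu_{jk}|\le C\omega(\mu)/\mu,\tag{4}$$
$$\|\psi(|B|)-\psi(S)-\Phi^\mu\circ(B^*B-S^2)\|\le C\omega(\mu)(1+d^2/\mu^2),\tag{5}$$
$$\|\psi(|B|)-\psi(S)\|\le 2d\,\|M^\mu\|_{\rm m}+C\omega(\mu)(1+d^2/\mu^2).\tag{6}$$

**Proof** We use the operator Bernstein inequality (Peller, 2006; Aleksandrov and Peller, 2010). If $g$ is bounded with Fourier transform supported in $[-\sigma,\sigma]$, and $H,V$ are bounded and self-adjoint, then
$$\Big\|\frac{d^k}{dt^k}g(H+tV)\Big\|\le C\sigma^k\|g\|_\infty\|V\|^k,\qquad k=1,2.\tag{7}$$
The function $g_j=\psi_{2^j\mu}-\psi_{2^{j+1}\mu}$ has $\sigma=2^{-j}/\mu$ and $\|g_j\|_\infty\le C2^j\omega(\mu)$. Apply (7) with $k=2$ to the terms of $\psi_\mu=\sum_{0\le j<J}g_j+\psi_{2^J\mu}$ and let $J\to\infty$. This gives
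$$\Big\|\frac{d^2}{dt^2}\psi_\mu(H+tV)\Big\|\le C\omega(\mu)\|V\|^2/\mu^2 .$$
Take $H=\begin{pmatrix}0&A^*\\A&0\end{pmatrix}$ and $V=\begin{pmatrix}0&\Delta^*\\\Delta&0\end{pmatrix}$. The upper left corner of $\psi_\mu(H+tV)$ is $G(t)=\varphi(|A+t\Delta|^2)$, so
$$\|G''(t)\|\le C\omega(\mu)\|\Delta\|^2/\mu^2.\tag{8}$$

By the power series of $\varphi$, its Fréchet derivative at $S^2$ is $E\mapsto\Phi^\mu\circ E$. For $E\ge0$, use (8) with the operators $f\mapsto(Sf,0)$ and $f\mapsto(0,E^{1/2}f)$ in place of $A$ and $\Delta$. Then $G(t)=\varphi(S^2+t^2E)$ and $G''(0)=2\Phi^\mu\circ E$. Hence $\|\Phi^\mu\circ E\|\le C\omega(\mu)\|E\|/\mu^2$ for positive $E$, and therefore for self-adjoint $E$. Applied to $S\oplus S$, this gives the first bound in (4). The second follows from (3).

By Lemma 12 we may assume that $A$ and $B$ have the same target space and that $\Delta=B-A$ has norm at most $d$. Now
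$$G'(0)=\Phi^\mu\circ(A^*\Delta+\Delta^*A)=\Phi^\mu\circ(B^*B-S^2-\Delta^*\Delta).$$
Taylor's formula with (3), (4) and (8) gives (5). If $A=US$ is the polar decomposition, then $\Phi^\mu\circ(A^*\Delta)=M^\mu\circ(U^*\Delta)$. So $\|G'(0)\|\le2d\|M^\mu\|_{\rm m}$, which gives (6). ■

From now on
$$h=\eta/(2C_0),$$
where $C_0\ge64$ is the absolute constant fixed in (15) below. Suppose that the eigenvalues of $S$ form a finite set $\Sigma\subset(0,\infty)$ with gaps at least $h$, and that $\mu\ge h$. By (3) and (4), the entries of $M^\mu-M^\Sigma$ are bounded by $C\omega(\mu)/\max(h,|s-t|)$. Taking Euclidean norms of rows, we get
$$\|M^\mu-M^\Sigma\|_{\rm m}\le C\omega(\mu)/h.\tag{9}$$

**Proposition 7**

1. *If $S\ge0$, $\|S\|\le R$, $\|S\|_2\le\kappa$ and $\mu\ge\eta$, then $\eta\|M^\mu\|_{\rm m}\le C(\Omega+\omega(\mu))$.*
2. *If $\Sigma\subset(0,R]$ has gaps at least $h$ and $\sum_{s\in\Sigma}s^2\le\kappa^2$, then $\eta N(\Sigma)\le C\Omega$.*
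3. *There is a possibly empty set $\Sigma\subset h\mathbb N\cap(0,R-\eta]$ with $\sum_{s\in\Sigma}s^2\le2\kappa^2$ and $\Omega\le C(\eta N(\Sigma)+\omega(\eta))$.*

**Proof** Let $Z$ be a contraction with finitely many nonzero entries, and let $P$ be a coordinate projection. Apply (5) to $B=S+\eta PZP^\perp$ and take the $(P,P^\perp)$ corner. We get
$$\eta\|P(M^\mu\circ Z)P^\perp\|\le\Omega+C\omega(\mu).$$
The average of $4P(M^\mu\circ Z)P^\perp$ over uniformly random $P$ is the off-diagonal part of $M^\mu\circ Z$. The diagonal part is controlled by (4). This proves item 1, and item 2 follows from (9) with $\mu=\eta$.

If $R<2\eta$, then $\Omega\le C\omega(\eta)$ and item 3 holds with $\Sigma=\emptyset$. Otherwise let $g(s)$ be the largest multiple of $h$ not exceeding $\max(h,s-\eta)$. Given $A,B$ as in (1), put $S=g(|A|)$. Its spectrum $\Sigma$ lies in $h\mathbb N\cap(0,R-\eta]$ and satisfies $\sum_\Sigma s^2\le h^2+\kappa^2$. Moreover $\|\psi(S)-\psi(|A|)\|\le\omega(2\eta)$ and $d(S,B)\le3\eta$. By (6) and (9),
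$$\|\psi(|B|)-\psi(|A|)\|\le6\eta N(\Sigma)+C\omega(\eta).$$
Only finitely many sets $\Sigma$ occur, and we take one with the largest $N(\Sigma)$. ■

## 3. Discretization

We first turn a Schur multiplier into a family of Carleman operators.

Let $v_1,\dots,v_m$ be nonzero vectors, called *atoms*. Let $T=\sum t_iv_iv_i^*$ with $t_i\ge0$ and $\operatorname{tr}T\le\kappa^2$. Then $T=A^*A$ for
$$X=\{0,\dots,m\},\qquad\gamma_0=0,\qquad\gamma_i=\kappa v_i/\|v_i\|,\qquad\nu(i)=t_i\|v_i\|^2/\kappa^2,\tag{10}$$
with the remaining mass at $0$. Only $\nu$ depends on the coefficients $t_i$.

Let $\Sigma=\{s_1,\dots,s_K\}\subset h\mathbb N\cap(0,R-\eta]$, with $N=N(\Sigma)>0$. The contractions are the convex hull of the orthogonal matrices. So there are an orthogonal matrix $O$, with columns $o_k$, and unit vectors $u,w\in\mathbb R^K$ such that
$$\sum_ju_jM^\Sigma_{jk}O_{jk}=Nw_k,\qquad k=1,\dots,K.$$

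For each $k$ take a bipartite graph with $n$ left vertices of degree $D_k$ and $n_k$ right vertices of degree $r_k$. It has $m_k=nD_k=n_kr_k$ edges. These parameters will be chosen later, subject to
$$\delta_k:=h\sqrt{r_k}/s_k\le1 .$$
We work in the space
$$\mathcal H_1\oplus\mathcal H_2=(\mathbb R^K\otimes\mathbb R^n)\oplus\bigoplus_k\mathbb R^{n_k},$$
with standard bases $(\mathbf e_a)$ of $\mathbb R^n$ and $(\mathbf f_{k,b})$ of $\mathbb R^{n_k}$. Let $S$ act as $\operatorname{diag}(s_j)\otimes I$ on $\mathcal H_1$ and as $s_k$ on $\mathbb R^{n_k}$. To the edge $e=(k,a,b)$, which joins $a$ to $b$ in the $k$-th graph, attach the two atoms $\alpha_e\pm\beta_e$, where
$$\alpha_e=D_k^{-1/2}S(o_k\otimes\mathbf e_a),\qquad\beta_e=r_k^{-1/2}S\,\mathbf f_{k,b}.$$
Then $\sum_e(\alpha_e\alpha_e^*+\beta_e\beta_e^*)=S^2$.

For a vector $y=(y_e)$, let $y^{(k)}$ be the $n\times n_k$ matrix carrying its values on the $k$-th graph, and put
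$$Z_y=h\sum_ey_eD_k^{-1/2}(o_k\otimes\mathbf e_a)\mathbf f_{k,b}^*,\qquad\text{so that}\quad\|Z_y\|=h\max_kD_k^{-1/2}\|y^{(k)}\| .$$
Let $T$ be any nonnegative combination of the operators $(\alpha_e\pm\beta_e)(\alpha_e\pm\beta_e)^*$. Its block from $\mathcal H_2$ to $\mathcal H_1$ equals $SZ_y$ for a unique $y=y(T)$. If neither atom of $e$ is used, then $y_e=0$.

For a vector of signs $\theta$ define
$$T_\theta=\sum_{e,\pm}\frac{1\pm\delta_k\theta_e}2(\alpha_e\pm\beta_e)(\alpha_e\pm\beta_e)^*=S^2+SZ_\theta+Z_\theta^*S .\tag{11}$$
For a unit vector $f$ we have $|\langle T_\theta f,f\rangle-\|Sf\|^2|\le2\|Z_\theta\|\|Sf\|$. Therefore
$$y(T_\theta)=\theta,\qquad d(S,T_\theta^{1/2})\le2\|Z_\theta\|,\qquad\operatorname{tr}T_\theta=\sum_k(n+n_k)s_k^2 .\tag{12}$$
In particular $\|T_\theta\|\le R^2$ whenever $\|Z_\theta\|\le\eta/2$.

Finally let $c_e=w_k^2/m_k$, so that $\sum_ec_e=1$, and put
$$\varrho(y,y')^2=\sum_ec_e\min\{1,(y_e-y_e')^2\}.$$

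**Lemma 8** *Let $\mu\ge\eta$. Let $T,T'$ be two nonnegative combinations as above, with $d(S,T^{1/2})\le\mu$ and $d(S,T'^{1/2})\le\mu$. Then*
$$\|\psi(T^{1/2})-\psi(T'^{1/2})\|\ge hN\varrho\big(y(T),y(T')\big)-C\omega(\mu).\tag{13}$$

**Proof** By (5), the left side is at least $\|\Phi^\mu\circ(T-T')\|-C\omega(\mu)$. Put $y=y(T)-y(T')$. The block of $\Phi^\mu\circ(T-T')$ from $\mathcal H_2$ to $\mathcal H_1$ is $M^\mu\circ Z_y$. Composing it with the contraction $u^*\otimes I:\mathcal H_1\to\mathbb R^n$ gives
$$h\sum_ez_ky_eD_k^{-1/2}\mathbf e_a\mathbf f_{k,b}^*,\qquad z_k=\sum_ju_jM^\mu_{jk}O_{jk}.$$
This operator has rank at most $n$, so its norm is at least $n^{-1/2}$ times its Hilbert–Schmidt norm. Thus
$$\|\Phi^\mu\circ(T-T')\|\ge h\Big(\sum_e\frac{z_k^2}{m_k}\min\{1,y_e^2\}\Big)^{1/2}\ge hN\varrho(y,0)-h\|z-Nw\| .$$
By (9), $\|z-Nw\|\le C\omega(\mu)/h$. ■

So an error of order $\eta N$ remains as long as a fixed proportion of the signs, weighted by $c_e$, is not recovered.

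### 3.1 A priori approximation

**Proof of Theorem 1, item 1** Akbas and Sra (2026, Theorem 3.4) prove that any real symmetric matrices $Y_i$ admit signs $\epsilon_i$ with
$$\Big\|\sum\epsilon_iY_i\Big\|^2\le C\Big(\Big\|\sum Y_i^2\Big\|+\max_i\|Y_i\|_2^2\Big).\tag{14}$$

Given $2n$ nodes $\mathbf x$, let $v_i=\gamma_{x_i}/\kappa$ and $G=\sum v_iv_i^*$, acting on the span of the $v_i$. Let $t$ range over the powers of two in $[1,4n]$, and put
$$Y_i=\bigoplus_tt\,(G+t^2)^{-1/2}v_iv_i^*(G+t^2)^{-1/2}.$$
Then $\sum Y_i^2\le I$ and $\|Y_i\|_2^2\le\sum_tt^{-2}\le2$. Apply (14) to the differences $Y_{2i-1}-Y_{2i}$, whose squares are at most $2Y_{2i-1}^2+2Y_{2i}^2$. We obtain $2n$ signs, half of them positive, with $\|\sum\epsilon_iY_i\|\le C$.

Let $\|f\|=1$ and $a^2=\langle Gf,f\rangle$. For each $t$ we have
$$\Big|\sum\epsilon_i\langle f,v_i\rangle^2\Big|\le C(a^2+t^2)/t .$$
If $a\ge1$, choose $t\in[a,2a]$. If $a<1$, use the trivial bound $a^2$. In both cases the left side is at most $Ca$. Hence the $n$ nodes $\mathbf x'$ with positive sign satisfy $d(A_{\mathbf x},A_{\mathbf x'})\le C\kappa/\sqrt n$.

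By the law of large numbers in the Hilbert–Schmidt norm, for large $k$ there are $2^k\ell$ nodes with $\|A_{\mathbf x}^*A_{\mathbf x}-A^*A\|\le\eta^2$. For these, $d(A,A_{\mathbf x})\le\eta$. Halving $k$ times and summing a geometric series gives $\ell$ nodes with $d(A,A_{\mathbf x})\le C\eta$. Now apply (6) with $\mu=\eta$ and item 1 of Proposition 7. ■

The lower bound uses the following counting lemma.

**Lemma 9** *Let $8mh^2\le\kappa^2$. Let $\mathcal T$ be a family of at least $\exp(m/96)$ nonnegative combinations of the same $m$ operators $v_iv_i^*$, each with norm at most $R^2$ and trace at most $8mh^2$. Suppose that the operators $\psi(T^{1/2})$, $T\in\mathcal T$, have mutual distances at least $2\epsilon$. Then the conclusion of Theorem 1, item 2, holds with $\epsilon$ in place of $c\Omega$.*

**Proof** Let $L=\lfloor\kappa^2/(8mh^2)\rfloor$. Then $q:=Lm/\ell\ge\eta^2/(16h^2)\ge1024$. By (10), all direct sums of $L$ members of $\mathcal T$ arise from admissible measures on one set $X$ of $Lm+1$ points, with one map $\gamma$. They give at least $\exp(q\ell/96)$ operators $\psi(|A|)$ with mutual distances at least $2\epsilon$.

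A permutation invariant $F$ takes at most
$$\binom{Lm+\ell}{\ell}\le\exp\big(\ell(1+\log(1+q))\big)<\exp(q\ell/96)$$
values. Each value is at distance less than $\epsilon$ from at most one of those operators. So one of them is at distance at least $\epsilon$ from all values. ■

**Proof of Theorem 1, item 2** We prove the conclusion with $c\,\omega(\eta)$, and then with $c\Omega-C\omega(\eta)$, in place of $c\Omega$. The larger of these two numbers is at least a constant times $\Omega$.

*The scalar bound.* Choose $0\le s<t\le R$ with $t-s\le h$ and $|\psi(t)-\psi(s)|=\omega(h)$. Let $n=\max\{1,\lfloor t^2/4h^2\rfloor\}$. For an orthogonal projection $P$ of $\mathbb R^n$ put
$$T_P=t^2I-(t^2-s^2)P .$$
Each row of $P$ has $\ell^1$ norm at most $\sqrt n$, and $(t^2-s^2)\sqrt n\le t^2$. So $T_P$ is diagonally dominant with nonnegative diagonal. It is therefore a nonnegative combination built on the $m=n^2$ atoms $\mathbf e_a$ and $\mathbf e_a\pm\mathbf e_b$, $a<b$. Its trace is at most $nt^2\le8mh^2$. Also
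$$8mh^2\le\max\{8h^2,R^4/2h^2\}\le C\kappa^2\ell^{-1/3}\le\kappa^2 .$$

There are at least $2^{n^2/5}$ projections with mutual distances at least $1/4$. For $n=1$ take $0$ and $1$. For $n\ge2$, comparing volumes gives $2^{\lfloor n^2/4\rfloor}$ contractions of size $\lfloor n/2\rfloor\times\lceil n/2\rceil$ with mutual distances at least $1/2$. The projections onto the graphs of two contractions $Y,Y'$ are at distance at least $\|Y-Y'\|/2$.

Since $\psi(T_P^{1/2})-\psi(T_{P'}^{1/2})=(\psi(s)-\psi(t))(P-P')$, Lemma 9 applies with $\epsilon=\omega(h)/8\ge c\,\omega(\eta)$.

*The operator bound.* Let $K=\lfloor(R-\eta)/h\rfloor$ and $\Sigma=\{h,2h,\dots,Kh\}$, so that $s_k=kh$. By Proposition 7, $\Omega\le C(\eta N+\omega(\eta))$. If $K<3$ or $N=0$, then $\Omega\le C\omega(\eta)$ and we are done.

Otherwise put
$$n=K^2,\qquad r_k=k^2,\qquad q_k=\lceil n(1+Kw_k^2)/k^2\rceil .$$
As the $k$-th graph take $q_k$ copies of a $k^2$-regular bipartite graph on $n+n$ vertices, all sharing their left vertices. Then $n_k=q_kn$, $\delta_k=1$ and
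$$n(1+Kw_k^2)\le D_k\le n(2+Kw_k^2).$$
The total number $m$ of edges satisfies $2K^5\le m\le3K^5$. Moreover $c_e\le K^{-5}\le3/m$, and $\operatorname{tr}T_\theta\le2mh^2$ by (12).

Latała (2005) proves that a matrix with independent centered entries $\xi_{ab}$ has expected norm at most
$$C\Big(\max_a\big(\textstyle\sum_b\mathbb E\xi_{ab}^2\big)^{1/2}+\max_b\big(\sum_a\mathbb E\xi_{ab}^2\big)^{1/2}+\big(\sum_{a,b}\mathbb E\xi_{ab}^4\big)^{1/4}\Big).$$
Here $r_k\le n\le D_k$. So there is an absolute constant $C_0\ge64$ such that, for uniformly random signs,
$$\operatorname{Prob}\{\|\theta^{(k)}\|\le C_0\sqrt{D_k}\}\ge1/2 .\tag{15}$$
Call $\theta$ *good* if this event holds for every $k$. Good vectors have total probability at least $2^{-K}$, and they satisfy $\|Z_\theta\|\le\eta/2$.

For a fixed $\theta'$, Hoeffding's inequality gives
$$\operatorname{Prob}\{\varrho(\theta,\theta')^2\le1/4\}\le\exp\Big(-\frac1{8\sum c_e^2}\Big)\le\exp(-m/24).$$
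A maximal set of good vectors with mutual distances $\varrho>1/2$ therefore has at least $2^{-K}\exp(m/24)\ge\exp(m/48)$ elements. By (12) and (13) with $\mu=\eta$, the corresponding operators $\psi(T_\theta^{1/2})$ have mutual distances at least $hN/2-C\omega(\eta)$.

There are $2m$ atoms, and
$$16mh^2\le48R^5/h^3\le C\kappa^2\ell^{-1/6}\le\kappa^2 .$$
Lemma 9, with $2m$ in place of $m$, gives the bound $c\Omega-C\omega(\eta)$. ■

The same kernels restrict what arbitrary weights can achieve.

**Proposition 10** *Let $\ell\ge\ell_0$ and $R\le\kappa\ell^{-1/3}$. There is an admissible $A$ such that every $B$ with $B^*B=\sum_{i=1}^\ell a_i\gamma_{x_i}\gamma_{x_i}^*$, $a_i\ge0$, satisfies*
$$\|\psi(|B|)-\psi(|A|)\|+\omega\big(\eta+d(A,B)\big)\ge c\,\Omega .$$

**Proof** Use the last construction, where we may again assume $K\ge3$ and $N>0$. Let $A^*A$ be the direct sum of $L$ copies of one good $T_\theta$, with $L$ as in the proof of Lemma 9. Since $2mL\ge1024\ell$, some copy contains at most $m/512$ nodes.

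Let $T$ be the block of $B^*B$ on that copy. Then $y(T)$ has at most $m/512$ nonzero entries, so $\varrho(\theta,y(T))^2\ge1-3/512$. Apply (13) with $\mu=\eta+d(A,B)$, and recall that $\Omega\le C(\eta N+\omega(\eta))$. ■

### 3.2 Stochastic approximation

The nodes are now independent with law $\nu$. Write $T=A^*A$ and $T_{\mathbf x}=A_{\mathbf x}^*A_{\mathbf x}$, and let $s_j$ be the eigenvalues of $S=|A|$. Put $p=\lceil\log\ell\rceil$. For $\mu\ge\eta$ let
$$\tilde S=(T+\mu^2)^{1/2},\qquad\tilde s_j=(s_j^2+\mu^2)^{1/2},\qquad\Lambda=\|\tilde S^{-1}T_{\mathbf x}\tilde S^{-1}\| .$$
For a random operator or number $Y$, let $\|Y\|_{L^{2p}}=(\mathbb E\|Y\|^{2p})^{1/2p}$.

**Lemma 11** *Let $\Phi$ be a symmetric matrix such that $\tilde M=(\tilde s_j\Phi_{jk})$ has $\|\tilde M\|_{\rm m}<\infty$. Then*
$$\|\Phi\circ(T_{\mathbf x}-T)\|_{L^{2p}}\le9\eta\Big(\|\tilde M\|_{\rm m}+\sqrt p\,\sup_{j,k}|\tilde M_{jk}|\Big)\|\Lambda^{1/2}\|_{L^{2p}} .$$

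**Proof** Write $\gamma_i=\gamma_{x_i}$, with coordinates $\gamma_{ij}$, and $Y_i=\Phi\circ(\gamma_i\gamma_i^*)$. By symmetrization and comparison of signs with independent standard Gaussians $g_i$, the left side is at most $\sqrt{2\pi}\,\ell^{-1}\|\sum g_iY_i\|_{L^{2p}}$. We condition on the nodes and estimate the two parameters of Lemma 13.

Factor $\tilde M_{jk}=\langle p_j,q_k\rangle$ as in (2). For a unit vector $u$,
$$\sum_i\|Y_iu\|^2=\sum_{i,k}\gamma_{ik}^2\Big\langle\sum_j\frac{\gamma_{ij}u_j}{\tilde s_j}p_j,\,q_k\Big\rangle^2
\le\kappa^2\sum_i\Big\|\sum_j\frac{\gamma_{ij}u_j}{\tilde s_j}p_j\Big\|^2\le\kappa^2\ell\Lambda\|\tilde M\|_{\rm m}^2 .$$
For a symmetric $W$ with $\|W\|_2=1$,
$$\sum_i(\operatorname{tr}Y_iW)^2\le\kappa^2\sum_i\|(\Phi\circ W)\gamma_i\|^2\le\kappa^2\ell\Lambda\|(\Phi\circ W)\tilde S\|_2^2\le\kappa^2\ell\Lambda\sup|\tilde M_{jk}|^2 .$$
Lemma 13 and the inequality $2\sqrt{2\pi}\,\ell^{1/2p}\le9$ finish the proof. ■

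**Proof of Theorem 2, item 1** First take $\Phi_{jk}=1/(\tilde s_j+\tilde s_k)$ and $\Xi=\Phi\circ(T_{\mathbf x}-T)$. Then
$$T_{\mathbf x}-T=\tilde S\Xi+\Xi\tilde S,\qquad\text{and hence}\quad\Lambda\le1+2\|\Xi\|/\mu.\tag{16}$$

Here $\tilde M_{jk}=g(\log\tilde s_j-\log\tilde s_k)$ with $g(t)=1/(1+\exp(-t))$, and the argument lies in $[-p,p]$. Multiply $g$ by a piecewise linear cutoff equal to one on $[-p,p]$ and to zero outside $[-p-1,p+1]$. The product has $H^1$ norm at most $C\sqrt p$, so its Fourier transform has $L^1$ norm at most $C\sqrt p$. By Fourier inversion, $\|\tilde M\|_{\rm m}\le C_1\sqrt p$, with $C_1$ absolute and independent of $\mu$.

Choose $\mu=18(C_1+1)\eta\sqrt p$. The number $\xi=\|\Xi\|_{L^{2p}}$ is finite, and Lemma 11 with (16) gives $\xi\le\frac\mu2(1+\xi/\mu)$. Hence
$$\xi\le\mu,\qquad\|\Lambda^{1/2}\|_{L^{2p}}\le2 .$$

For a unit vector $f$, (16) gives $\big|\|A_{\mathbf x}f\|^2-\|Af\|^2\big|\le2\|\Xi\|(\|Af\|+\mu)$. It follows that $d(A,A_{\mathbf x})\le2\|\Xi\|+\mu$, so $\mathbb E\,d(A,A_{\mathbf x})^2\le9\mu^2$. By (5),
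$$\mathbb E\|\psi(|A_{\mathbf x}|)-\psi(|A|)\|\le\mathbb E\|\Phi^\mu\circ(T_{\mathbf x}-T)\|+C\omega(\mu).$$

Now apply Lemma 11 to $\Phi^\mu$. Since $0\le\tilde s_j-s_j\le\mu$, the bounds (4) give
$$\|\tilde M\|_{\rm m}\le\|M^\mu\|_{\rm m}+C\omega(\mu)/\mu,\qquad\sup|\tilde M_{jk}|\le C\omega(\mu)/\mu .$$
By Proposition 7 and $\eta\sqrt p\le\mu$, the expectation is at most $C(\Omega+\omega(\mu))$. ■

**Proof of Theorem 2, item 2** It suffices to prove the two bounds
$$\mathcal M\ge c\,\omega\big(\eta\sqrt{\log(\kappa/R)}\big),\qquad\mathcal M\ge c\Omega-C\omega(\eta).$$
We use the arguments of Fano and Assouad, see Tsybakov (2009, Chapter 2).

*The scalar bound.* Let $J=\lfloor\kappa^2/R^2\rfloor-1\ge\max\{15,\kappa/R\}$ and $\mu=\frac18\eta\sqrt{\log J}$. Choose $0\le s<t\le R$ with $t-s\le\mu$ and $|\psi(t)-\psi(s)|=\omega(\mu)$. In (10), take the standard basis of $\mathbb R^J$ as atoms. Let $\nu_0$ correspond to $t^2I$, and let $\nu_j$ correspond to the same matrix with its $j$-th diagonal entry replaced by $s^2$.

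Every point has $\nu_0$-mass at least $t^2/\kappa^2$. Therefore
$$\ell\,\mathrm{KL}(\nu_j\|\nu_0)\le\ell\,\chi^2(\nu_j\|\nu_0)\le\frac{2\ell(t^2-s^2)^2}{\kappa^2t^2}\le\frac{\log J}8 .$$
By Fano's inequality, every guess of $j\in\{1,\dots,J\}$ fails with average probability at least $1-\frac18-\frac{\log2}{\log J}\ge\frac12$. The $J$ operators $\psi(|A|)$ have mutual distances $\omega(\mu)$. Hence $\mathcal M\ge\omega(\mu)/4$.

*The operator bound.* Take $\Sigma$ from item 3 of Proposition 7. Each of its elements satisfies $s^2\le\kappa^2/16$, so it splits into at most 21 parts, each with $\sum s^2\le\kappa^2/6$. The norm $N(\Sigma)$ is at most the sum of the multiplier norms of the corresponding blocks. Replacing $\Sigma$ by the union of two parts, we may assume
$$\sum_{s\in\Sigma}s^2\le\kappa^2/3,\qquad\Omega\le C(\eta N+\omega(\eta)).$$
We may also assume $N>0$.

Use the construction at the start of this section with stars as graphs:
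$$n=r_k=1,\qquad D_k=n_k=\Big\lceil s_k^{-2}\sum_js_j^2O_{jk}^2\Big\rceil .$$
Then $\|Z_\theta\|=h$ and $\operatorname{tr}T_\theta\le3\sum s_j^2\le\kappa^2$ for all $\theta$. So (10) and (11) define admissible measures $\nu_\theta$.

The two atoms of an edge $e$ have total mass $\pi_e\le2s_k^2/\kappa^2$, divided in the proportions $(1\pm\delta_k\theta_e)/2$, where $\delta_k=h/s_k$. If $\theta,\theta'$ differ only at $e$, then
$$\sum_x\big(\sqrt{\nu_\theta(x)}-\sqrt{\nu_{\theta'}(x)}\big)^2\le2\pi_e\delta_k^2\le4h^2/\kappa^2 .$$
The laws of the two samples are thus at total variation distance at most $2h/\eta\le1/2$. For uniformly random $\theta$, any estimate $\hat\theta$ therefore gets each sign wrong with probability at least $1/4$. Since $\varrho\le1$, we obtain $\mathbb E\varrho(\hat\theta,\theta)\ge\mathbb E\varrho(\hat\theta,\theta)^2\ge1/4$.

Given $F$, let $\hat\theta$ minimize $\|F(\mathbf x)-\psi(T_{\hat\theta}^{1/2})\|$. By the triangle inequality and (13),
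$$2\,\mathbb E\|F(\mathbf x)-\psi(T_\theta^{1/2})\|\ge hN/4-C\omega(\eta)\ge c\Omega-C\omega(\eta).\qquad■$$

### 3.3 Four examples

**Proof of Corollary 3** We apply the upper bounds with $R=\kappa$ and the lower bounds with $R=\kappa\ell^{-1/3}$. The latter allow an arbitrary $F$, so they do not depend on the values of $\psi$ above $R$. For both values of $R$, $\omega(t)\asymp t/\sqrt\lambda$ for $t\le\sqrt\lambda$ in the first two rows. In the third row $\omega(t)=t$ for $t\le R$, and in the fourth $\omega(t)\le t$. It remains to estimate $\Omega$.

*Upper bounds on $\Omega$.* Making $\psi$ constant above $\kappa$ changes (1) by at most $\eta$ times the Lipschitz constant of $\psi$, so we may ignore it.

Let $g(s)=s^2/(s^2+\lambda)$ and $\Delta=B-A$. The resolvent identity gives
$$\|g(|B|)-g(|A|)\|=\lambda\big\|(A^*A+\lambda)^{-1}(A^*\Delta+\Delta^*B)(B^*B+\lambda)^{-1}\big\|\le\eta/\sqrt\lambda .$$
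This settles the first row. The third follows from the inequality of Aleksandrov and Peller (2011),
$$\||A|-|B|\|\le C\|A-B\|\log\Big(2+\log\frac{\|A\|+\|B\|}{\|A-B\|}\Big).$$

For the second row, write $\psi=g_1/(1-g_1)$ with $2g_1=g+\frac12-|g-\frac12|$. Combine the last two inequalities with the fact that $t/(1-t)$ is operator Lipschitz on $[0,\frac12]$.

For the fourth row, assume $\psi(0)=0$. Split $\psi_\eta$ as in the proof of Lemma 6, with $2^J\eta\asymp\kappa$. By (7) with $k=1$, each of the $O(\log\ell)$ terms contributes at most $C\eta$.

*Lower bounds on $\Omega$.* For the first row use $\Omega\ge\omega(\eta)$. For the others we use item 2 of Proposition 7. Its assumptions hold for every $\eta$-separated subset of $[\eta,\kappa\ell^{-1/3}]$. The matrix of divided differences of $\psi$ on $\Sigma$, with zero diagonal, is $M^\Sigma+(M^\Sigma)^{\mathsf T}$. So its multiplier norm is at most $2N(\Sigma)$.

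Let $Q_{jk}=2^j/(2^j+2^k)$ for $0\le j,k<J$. The matrix with off-diagonal entries $1/(j-k)$ and zero diagonal has norm at most $\pi$, by Hilbert's inequality. Testing its entrywise product with $Q$ on the constant vector gives
$$\|Q\|_{\rm m}\ge\frac1{\pi J}\sum_{r=1}^{J-1}\frac{J-r}r\cdot\frac{2^r-1}{2^r+1}\ge\frac{\log J-1}{3\pi},$$
whatever the diagonal of $Q$.

For $\psi(s)=s$, let $\Sigma$ consist of the points $2^j\eta\le R$. Off the diagonal $M^\Sigma=Q$, and $J\asymp\log\ell$.

For the second row, take the points $\sqrt\lambda\pm2^j\eta$ with $2^j\eta\le\sqrt\lambda/2$. The divided difference between $\sqrt\lambda-2^j\eta$ and $\sqrt\lambda+2^k\eta$ is $Q_{jk}(2\sqrt\lambda-2^j\eta)/\lambda$. Hence $2N(\Sigma)\ge\|Q\|_{\rm m}/\sqrt\lambda$, with $J\asymp\log(\sqrt\lambda/\eta)$.

For the fourth row, let $L$ be the largest integer with $19^{L+1}\le\ell^{1/6}$. For $\epsilon\in\{0,1\}^L$ put
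$$s_\epsilon=\eta\Big(1+\sum_{r=1}^L\epsilon_r19^r\Big),\qquad\psi(s_\epsilon)=\frac\eta2\sum_{r=1}^L(-1)^r\epsilon_r19^r .$$
Let $\chi_r(\epsilon,\epsilon')$ indicate that $r$ is the largest index at which $\epsilon$ and $\epsilon'$ differ. Twice the matrix of divided differences equals, with entrywise operations,
$$\sum_r(-1)^r\chi_r\,\frac{1+a_r}{1+b_r},\qquad b_r(\epsilon,\epsilon')=(2\epsilon_r-1)\sum_{q<r}(\epsilon_q-\epsilon_q')19^{q-r}.$$
Here $a_r$ is the same sum with the factors $(-1)^{q-r}$ inserted. We have $\|a_r\|_{\rm m},\|b_r\|_{\rm m}\le1/9$. The multiplier norm is submultiplicative for entrywise products, so
$$\Big\|\frac{1+a_r}{1+b_r}-1\Big\|_{\rm m}\le\frac14 .$$
In particular $\psi$ extends to a $1$-Lipschitz function.

Each $\chi_r$ is a convolution matrix on $\mathbb Z_2^L$. The multiplier norm of such a matrix is the sum of the moduli of its Fourier coefficients. The coefficient of $\chi_r$ at $\xi$ is $(-1)^{\xi_r}2^{r-1-L}$ if $\xi_1=\dots=\xi_{r-1}=0$, and zero otherwise. So $\|\chi_r\|_{\rm m}=1$.

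There are $2^{L-q}$ frequencies whose first nonzero digit has index $q$. At each of them the coefficient of $\sum_r(-1)^r\chi_r$ is
$$2^{-L}\Big(\sum_{r<q}(-1)^r2^{r-1}+(-1)^{q-1}2^{q-1}\Big).$$
The two terms in the bracket do not have opposite signs, so the modulus is at least $2^{q-1-L}$. Thus $\|\sum_r(-1)^r\chi_r\|_{\rm m}\ge L/2$. It follows that $4N(\Sigma)\ge L/2-L/4\ge c\log\ell$.

*Arbitrary weights.* Apply Proposition 10 with $\psi(s)=\min(s,R)$, and put $\delta=\||B|-|A|\|$. Then $\|B\|\le R+\delta$, so $\|\psi(|B|)-\psi(|A|)\|\le2\delta$. Also $d(A,B)\le\delta$. Hence $3\delta+\eta\ge c\eta\log\log\ell$. ■

## Appendix A. Two auxiliary lemmas

The first lemma aligns two operators with different target spaces. Its proof combines the minimax argument of Kretschmann et al. (2008) with the diagonalization used by Fuchs and Caves (1995) for the Bures distance.

**Lemma 12** *For bounded $A:\mathcal H\to\mathcal K$ and $B:\mathcal H\to\mathcal Z$, there is an isometry $W:\mathcal Z\to\mathcal K\oplus\mathcal Z$ with $\|WB-(A,0)\|\le d(A,B)$.*

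**Proof** Put $d=d(A,B)$. For a contraction $V:\mathcal Z\to\mathcal K$ let
$$q_f(V)=\|Af\|^2+\|Bf\|^2-2\langle VBf,Af\rangle-d^2\|f\|^2 .$$
If $q_f(V)\le0$ for all $f$, then $W=(V,(I-V^*V)^{1/2})$ has the required property. The contractions form a convex set, compact in the weak operator topology, and each $q_f$ is affine and continuous. By the minimax theorem, it is enough to show that $\inf_V\sum_iq_{f_i}(V)\le0$ for every finite family $(f_i)$.

This sum is unchanged when the $f_i$ are recombined by an orthogonal matrix. So we may take them linearly independent. Let $P$ and $Q$ be the Gram matrices of $(Af_i)$ and $(Bf_i)$.

Suppose first that both are invertible. The positive definite matrix $G=Q^{-1/2}(Q^{1/2}PQ^{1/2})^{1/2}Q^{-1/2}$ satisfies $GQG=P$. After a recombination, $G=\operatorname{diag}(g_i)$. Then $V(g_iBf_i)=Af_i$ defines a partial isometry, and
$$q_{f_i}(V)=(\|Af_i\|-\|Bf_i\|)^2-d^2\|f_i\|^2\le0 .$$

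In general, apply this to $(A,\epsilon I)$ and $(B,\epsilon I)$, whose distance is at most $d$. The corner of the resulting $V$ from $\mathcal Z$ to $\mathcal K$ is a contraction with $\sum_iq_{f_i}\le O(\epsilon)$. Let $\epsilon\to0$. ■

The two parameters in the second lemma are those of Bandeira et al. (2023). For Fock space methods in matrix concentration, see Bandeira et al. (2026). We claim no novelty for the lemma, and prove it because we need a form free of the dimension.

**Lemma 13** *Let $Y_1,\dots,Y_\ell$ be self-adjoint Hilbert–Schmidt operators, and let $Y=\sum g_iY_i$ with independent standard Gaussians $g_i$. Put*
$$\sigma^2=\Big\|\sum Y_i^2\Big\|,\qquad v^2=\sup_{\|W\|_2=1}\sum_i(\operatorname{tr}Y_iW)^2 .$$
*Then $\|Y\|_{L^{2p}}\le2\ell^{1/2p}(\sigma^2+pv^2)^{1/2}$ for every integer $p\ge1$.*

**Proof** By duality, $\|\sum a_iY_i\|_2^2\le v^2\sum a_i^2$. Given vectors $y_i$, let $\Theta_{abc}=\sum_i(Y_i)_{ab}(y_i)_c$. Then
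$$\sum_{i,j}\langle Y_iy_j,Y_jy_i\rangle=\sum_{a,b,c}\Theta_{abc}\Theta_{acb}\le\sum_{a,b,c}\Theta_{abc}^2\le v^2\sum_i\|y_i\|^2 .$$

On vector valued polynomials $P$ in the $g_i$, with the Gaussian $L^2$ norm, multiplication by $Y$ equals $\mathcal A+\mathcal A^*$. Here $\mathcal A=\sum Y_i(g_i-\partial_i)$ and $\mathcal A^*=\sum Y_i\partial_i$. Integration by parts gives
$$\mathbb E\|\mathcal AP\|^2=\mathbb E\sum_i\|Y_iP\|^2+\mathb E\sum_{i,j}\langle Y_i\partial_jP,Y_j\partial_iP\rangle .$$
If $P$ has degree at most $p$, its Hermite expansion gives $\mathbb E\sum\|\partial_iP\|^2\le p\,\mathbb E\|P\|^2$. So $\mathcal A$ has norm at most $\rho=(\sigma^2+pv^2)^{1/2}$ on these polynomials. The same holds for $\mathcal A^*$, which does not raise the degree.

Hence $\mathbb E\|Y^pf\|^2\le(2\rho)^{2p-2}\,\mathbb E\|Yf\|^2$ for every vector $f$. Summing over an orthonormal basis,
$$\mathbb E\|Y\|^{2p}\le(2\rho)^{2p-2}\sum_i\|Y_i\|_2^2\le\ell(2\rho)^{2p}.\qquad■$$
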